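# Detection Limits for Residual-Independence Tests of Instrumental Variables in Additive Nonlinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2024) test an instrument $Z$ by asking whether a residual $Y-h(X)$ is independent of it. Their error guarantees assume a root-$n$ consistent estimate of $h$. We study this hypothesis when $h$ is only known to lie in a ball of functions with $s$ bounded derivatives, and the null leaves the first stage unrestricted. At a null law with a positive, infinitely smooth density satisfying moment conditions, root-$n$ power can come only from moments that are insensitive to $h$ to all orders. No such moments exist when the first stage is additive with an injective mean and the errors are jointly Gaussian or Student. Every uniformly valid test then has trivial power against every root-$n$ local alternative, however large $s$ is and however small the ball. In a scalar Gaussian model, polynomial direct effects of size $n^{-a}$ are undetectable for every $a>0$, provided the instrument has all moments. We also give a test with finite-sample level that needs no completeness condition. In the Gaussian model with confounding, a sinusoidal direct effect and, for example, a logistic instrument, the critical detection exponent is $s/(2s+2)$, and this test attains it.

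## 1. Introduction

An instrumental variable (IV) lets one learn the effect of a treatment $X$ on an outcome $Y$ despite hidden confounding. It must affect the treatment (*relevance*), be independent of the confounders (*exogeneity*), and have no direct effect on the outcome (*exclusion restriction*). The last two conditions involve unobserved quantities, so it matters how far data can refute them.

For discrete treatments, validity implies inequalities that can be tested (Pearl, 1995; Kitagawa, 2015). For continuous treatments it is untestable without further structure (Gunsilius, 2021). Guo et al. (2024) supply such structure through their additive nonlinear, non-constant effects (ANINCE) model. They derive the Auxiliary-based Independence Test (AIT) condition, which requires the IV residual $Y-h(X)$ to be independent of $Z$. They show by examples that nonlinearity exposes invalid instruments even under Gaussian noise. Guo et al. (2026) treat sets of instruments.

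The same independence restriction has been used for identification and estimation (Dunker et al., 2014; Centorrino et al., 2019; Loh, 2019; Saengkyongam et al., 2022). Beyhum et al. (2024) study a related test built on Tikhonov regularization. The testing theory of Guo et al. (2024) assumes that $h$ is estimated at the root-$n$ rate, which ill-posedness generally prevents. This leaves open what a nonparametric AIT can detect.

One might expect little to be lost. For scalar variables, independence imposes an equation in two arguments, while $h$ has only one. Linearizing in $h$ leaves infinitely many restrictions that appear testable at the root-$n$ rate. We show that this calculation can fail completely. A smooth curve that oscillates quickly with small amplitude acts like added noise, and the moments of that noise can be tuned at each treatment level. Our contributions are as follows.

1. At infinitely smooth null laws (Assumption 1), every root-$n$ alternative orthogonal to the *curve-free moments* is undetectable. Under further conditions, this describes the tangent set of the null exactly (Theorem 1).
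2. There are no curve-free moments for an injective additive first stage with Gaussian or Student errors (Proposition 1). The AIT hypothesis then has no root-$n$ testable content. This covers both analytic examples of Guo et al. (2024).
3. In a scalar Gaussian model whose instrument has all moments, polynomial direct effects cannot be detected at any polynomial rate, even with a known first stage (Theorem 2).
4. A profiled kernel test has finite-sample level for scalar instruments (Theorem 3). It attains the optimal exponent $s/(2s+2)$ for a sinusoidal direct effect under Gaussian confounding and a tail condition on the instrument (Theorem 4).

Chen and Santos (2018) connect local power to tangent spaces, and we use their viewpoint. Canay et al. (2013) prove that completeness is untestable. Our obstruction is different, since in Theorem 2 it occurs at one fixed complete first stage. That an oscillating mean can imitate variance is known from Wang et al. (2008), and moment matching goes back at least to Lepski et al. (1999). Curve-free moments are an infinite-order version of the orthogonal moments of Mackey et al. (2018), who found a Gaussian barrier in partially linear regression.

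Section 2 sets up the problem. Section 3 gives the impossibility results, and Section 4 gives the test and its optimality. Section 5 concludes. Proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Notations

We observe $n$ independent copies of $(Z,X,Y)$, with $X\in\mathbb R^d$, $Y\in\mathbb R$, and $Z$ in a standard Borel space. The *first stage* is the law of $(Z,X)$, and $\mu$ is the law of $Z$. We write $\|\cdot\|_1$ for the $L^1$ or total variation norm, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that
$$H^2(P,Q)\le\|P-Q\|_1,\qquad \|P^n-Q^n\|_1\le2\sqrt n\,H(P,Q).$$
The norm $\|k\|_{C^s}$ is the largest essential supremum of the weak derivatives of $k$ of orders $0,\dots,s$. Positive constants $c,C$ may change from line to line.

A sequence $P_n$ has *score* $G$ at $P_0$ if
$$\int\Big(\sqrt n\,(\sqrt{dP_n}-\sqrt{dP_0})-\tfrac12G\sqrt{dP_0}\Big)^2\to0 .$$
Such sequences are the *root-$n$ alternatives*. Scores lie in $L^2_0$, the centered functions in $L^2(P_0)$.

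### 2.2 The AIT Hypothesis

Fix a curve $h_0$, an integer $s\ge1$ and a radius $L>0$. Define
$$\mathcal H=\{h:\|h-h_0\|_{C^s}\le L\},\qquad \mathcal N=\{Q:\ Y-h(X)\perp\!\!\!\perp Z\text{ under }Q\text{ for some }h\in\mathcal H\}.$$
Replacing $Y$ by $Y-h_0(X)$, we take $h_0=0$.

Every law in $\mathcal N$ comes from a model satisfying exogeneity and exclusion. To see this, use the residual as the confounder, and draw $X$ from its conditional law given the residual and $Z$. Like the AIT condition, and unlike the full ANINCE model, $\mathcal N$ does not require an additive first stage.

**Definition 1.** A sequence of tests is *uniformly valid* at level $\alpha$ if $\limsup_n\sup_{Q\in\mathcal N}Q^n(\text{reject})\le\alpha$. A sequence $P_n$ is *undetectable* if $\|P_n^n-Q_n^n\|_1\to0$ for some $Q_n\in\mathcal N$.

A uniformly valid test has limiting power at most $\alpha$ against an undetectable sequence. Enlarging $\mathcal H$ preserves undetectability.

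**Our Goal.** We ask which violations are undetectable, and how large a violation must be before some test finds it.

## 3. Limits on the Power of the AIT

### 3.1 Root-$n$ Alternatives

**A Motivating Example.** The following heuristic explains the mechanism. Let $X=Z+\delta$ with $\delta$ standard normal, and consider
$$h(x)=\sqrt{M^2+2\gamma c(x)}\,\cos(\omega x),\qquad \gamma\ll M^2\ll\omega^{-2s}.$$
This curve is small in $C^s$. For large $\omega$, averaging over $\delta$ nearly removes it from $E[Y-h(X)\mid Z]$. Its square, however, averages to $M^2/2+\gamma E[c(X)\mid Z]$. It can therefore cancel heteroskedasticity of order $\gamma$. Changing the shape of the wave does the same for higher moments.

**Assumption 1 (Smooth Null Law).** Under $P_0$, $Y\perp\!\!\!\perp Z$. Given $Z=z$, the pair $(Y,X)$ has a density $p(y,x\mid z)$ that is positive and infinitely differentiable on $\mathbb R^{1+d}$. For every derivative $\partial^\beta$ in $(y,x)$, the ratio $\partial^\beta p/p$ has finite moments of all orders under $P_0$.

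**Definition 2 (Curve-Free Moments).** Put $S_j=\partial_y^jp/p$. Let $\mathcal W$ be the set of $w(Y,Z)\in L^2(P_0)$ such that
$$E[w\mid Y]=E[w\mid Z]=0,\qquad E[wS_j\mid X]=0\quad\text{for all }j\ge1 .$$

The last condition says that the moment $E\,w(Y-h(X),Z)$ is insensitive to $h$ to every order. Linearization would impose it only for $j=1$.

**Theorem 1 (Local Testable Content).** Suppose Assumption 1 holds. Let $\mathcal T$ be the set of scores at $P_0$ of sequences in $\mathcal N$, and let $\mathcal W^\perp$ be the orthogonal complement of $\mathcal W$ in $L_0^2$.

(a) For every $s$ and $L$, $\mathcal T\supseteq\mathcal W^\perp$. Every sequence with score in $\mathcal W^\perp$ is undetectable.

(b) Suppose also that $E|Y|<\infty$, that $E[k(X)\mid Z]=0$ implies $k(X)=0$ for bounded $k$, and that $u\mapsto r_u=p(y-u,x\mid z)/p(y,x\mid z)$ is real-analytic from $\mathbb R$ into $L^\infty(P_0)$. Then $\mathcal T=\mathcal W^\perp$.

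*Proof.* See Appendix A.2.

**Proposition 1 (Absence of Curve-Free Moments).** We have $\mathcal W=\{0\}$ in each of the following cases.

(i) $X=g(Z)+\delta$, where $g$ is measurable and injective, and $(Y,\delta)$ is independent of $Z$ with a nondegenerate Gaussian or multivariate Student law. Assumption 1 then holds automatically.

(ii) Assumption 1 holds, $Y$ is Gaussian and independent of $(X,Z)$, and $E[b(Z)\mid X]=0$ implies $b=0$ for $b\in L^2(\mu)$.

In both cases, **every root-$n$ alternative is undetectable**.

*Proof.* See Appendix A.3.

**Example 1.** Take $h_0(x)=x$ and independent standard normal $U,\varepsilon_Z,\varepsilon_X,\varepsilon_Y$, and let
$$Z=\gamma_1U+\varepsilon_Z,\qquad X=e^Z+U+\varepsilon_X,\qquad Y=X+\gamma_2Z+U+\varepsilon_Y .$$
This combines the exogeneity and exclusion examples of Guo et al. (2024). The vector $(Z,X-e^Z,Y-X)$ is Gaussian with covariance smooth in $(\gamma_1,\gamma_2)$, so $\gamma_i=c_i/\sqrt n$ gives a root-$n$ alternative. It is undetectable, however large $c_1$ and $c_2$ are.

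**Remark 1.** Curve-free moments can exist. Let $Y$ be independent of $(X,Z)$ and equal to a Student variable plus an independent symmetric sign. Its characteristic function vanishes at $\pi/2$. Hence $\cos(\pi Y/2)\,b(Z)\in\mathcal W$ for every centered $b\in L^2(\mu)$.

**Remark 2.** If $Z$ is non-atomic, adding completeness to the null changes none of our impossibility results. Choose an event $\{Z\in A\}$ of probability in $(0,n^{-2})$, and a function $\theta(Z)$ that is standard normal in $\mathbb R^d$ given that event. On the event, redraw $X$ from $N(\theta(Z),I)$ and keep the residual. The new law is in $\mathcal N$. It is complete because $X$ has a density under all null laws that we construct.

### 3.2 Direct Effects in a Gaussian Model

Some violations remain hidden far beyond the root-$n$ scale. Let $P_\gamma$ be the law of the scalar ANINCE model
$$X=Z+\delta,\qquad Y=\gamma\,q(Z)+\lambda\delta+\eta ,\tag{1}$$
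where $\delta,\eta$ are independent standard normals, independent of $Z$. Here $\gamma>0$ is the size of the direct effect and $\lambda$ measures confounding.

**Theorem 2 (No Polynomial Rate).** In model (1), suppose that either

(i) $q$ is a polynomial and $Z$ has finite moments of all orders, or

(ii) $q=\cos$ and $\lambda=0$.

For every integer $J\ge1$ there are $Q_\gamma\in\mathcal N$, with the same first stage as $P_\gamma$, such that $\|P_\gamma-Q_\gamma\|_1=O(\gamma^J)$ as $\gamma\to0$. Hence $\gamma=n^{-a}$ is undetectable for every $a>0$.

*Proof.* See Appendix A.4.

These include real violations of the AIT condition. Let $q(z)=z^2$ and let $Z$ have a density. Completeness holds, and the unique solution of $E[Y-h(X)\mid Z]=0$ is $h(x)=\gamma(x^2-1)$. Its residual has conditional variance $1+(\lambda-2\gamma Z)^2+2\gamma^2$, which is not constant.

**Remark 3.** The loss comes from testing residual independence alone. In a valid ANINCE model with the first stage of (1), $E[Y\mid X,Z]=h(X)+m(X-Z)$ for some $m$ (compare Chu et al., 2001). Suppose the density $p_{XZ}$ is known, positive and continuous. For $\chi\in C_c^\infty(\mathbb R^2)$, put $v=\partial_z(\partial_x+\partial_z)\chi/p_{XZ}$. Integration by parts gives $E[Yv]=0$ under validity and $E[Yv]=\gamma\iint q''\chi$ under (1). If $q$ is nonlinear and $EY^2$ is bounded, a sample mean therefore detects $\gamma\gg n^{-1/2}$. This test is valid for the smaller ANINCE null, but not for $\mathcal N$.

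## 4. A Nonparametric Implementation of the AIT

### 4.1 The Test with Finite Data

Let $Z$ be real, $R=Y-h(X)$ and $\Lambda(dt)=\frac2\pi(1+t^2)^{-2}dt$. Define
$$\Delta(P,h)^2=\iint\big|Ee^{itR+iuZ}-Ee^{itR}\,Ee^{iuZ}\big|^2\Lambda(dt)\Lambda(du),\qquad \Delta(P)=\inf_{h\in\mathcal H}\Delta(P,h).$$
The first quantity is the Hilbert–Schmidt independence criterion (Gretton et al., 2005) with Matérn kernels. Let $\mathbb P_n$ be the empirical law. The *profiled test* rejects when
$$\Delta(\mathbb P_n)>3/\sqrt{\alpha n}.$$
Minimizing a distance from independence follows Brown and Wegkamp (2002) and Saengkyongam et al. (2022). The minimization is nonconvex, and we make no claim about its computational cost.

### 4.2 Type I and Type II Errors

**Theorem 3 (Level and Power).** The profiled test has level at most $\alpha$ for every $n$ and every $Q\in\mathcal N$. Moreover, $\Delta(P)>0$ for $P\notin\mathcal N$. If $d=1$ and $E_P|X|^3<\infty$, the Type II error is at most $C/(n\Delta(P)^2)$, where $C$ depends only on $\alpha$, $L$ and $E_P|X|^3$.

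*Proof.* See Appendix A.5.

**Theorem 4 (Exact Detection Exponent).** In model (1), let $q=\cos$, fix $\lambda\ne0$, and let $\gamma=n^{-a}$ with $a>0$.

(a) If $a>s/(2s+2)$, then $P_\gamma$ is undetectable.

(b) Suppose $E|Z|^3<\infty$ and $Z$ has a positive $C^2$ density $\mu$ such that $1/\mu$ and its first two derivatives are $O(e^{C|z|})$. If $a<s/(2s+2)$, the power of the profiled test tends to one.

*Proof.* See Appendices A.6 and A.7.

A logistic instrument satisfies the condition in (b). Comparison with Theorem 2(ii) shows that confounding helps the test. The same direct effect is detectable at a polynomial rate when the treatment is confounded, and at no polynomial rate when it is not.

## 5. Conclusions

At smooth laws, residual independence can have root-$n$ power only through moments that are insensitive to the causal curve. Injective additive first stages with Gaussian or Student errors have no such moments, and no finite smoothness bound on the curve restores the power. Valid and consistent nonparametric testing is still possible. Two questions remain open: the tangent set for densities of finite smoothness, and the detection exponents for general direct effects.

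## Appendix A. Proofs

We use three published results.

- **Le Cam's third lemma** (van der Vaart, 1998, Chapters 6–7). Suppose $Q_n$ has score $G$, and $(T_n,n^{-1/2}\sum_iG_i)$ is asymptotically centered normal under $P_0$ with cross-covariance $c$. Then $T_n$ is asymptotically normal with mean $c$ under $Q_n$.
- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). For independent symmetric signs $e_i$, a bounded set of vectors $a$, and 1-Lipschitz $F_i$ vanishing at zero, $E\sup_a|\sum e_iF_i(a_i)|^2\le4E\sup_a|\sum e_ia_i|^2$.
- **Cramér's inequality.** The standard normal density $\phi$ satisfies $|\phi^{(j)}(z)|\le\sqrt{j!}\,e^{-z^2/4}$.

### A.1 Three Lemmas

**Lemma 1 (Repair).** Let $h\in\mathcal H$, $R=Y-h(X)$, and let $\Pi$ be the law of $(R,Z)$ under $P$.

(a) For every probability law $\bar\rho$ on $\mathbb R$, some $Q\in\mathcal N$ has $H(P,Q)=H(\Pi,\bar\rho\otimes\Pi_Z)$.

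(b) Suppose $\|\Pi-A\otimes m\|_1\le e$ for a signed measure $A$ and a probability law $m$. Then some $Q\in\mathcal N$ with the first stage of $P$ has $\|P-Q\|_1\le4e$.

*Proof.* For (a), give $(R,Z)$ the product law and keep the conditional law of $X$ given $(R,Z)$.

For (b), taking marginals gives $\|\Pi_R-A\|_1\le e$ and $\|\Pi_Z-m\|_1\le2e$. Hence $\|\Pi-\Pi_R\otimes\Pi_Z\|_1\le4e$. Conditionally on $Z$, couple $R$ maximally with $R'\sim\Pi_R$. Let $Q$ be the law of $(Z,X,h(X)+R')$. ∎

We next build a curve whose local distribution has prescribed moments. Fix an integer $N\ge1$, an amplitude $M\in(0,1]$, a frequency $\omega\ge1$, and a power series $B(x,t)=1+\sum_{i\ge1}b_i(x)t^i$ with smooth real coefficients. Let $\bar\nu$ be the law of $M\cos\theta$ for $\theta$ uniform on $[0,2\pi]$. With $T_j$ the Chebyshev polynomials, put
$$\beta_j(x)=2\sum_{i=1}^jb_i(x)M^{-i}\int T_j^{(i)}(u/M)\,\bar\nu(du),\qquad 1\le j\le N.\tag{2}$$
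Since $|T_j|\le5^j$ on the disk of radius 2, Cauchy's estimate gives $|T_j^{(i)}|\le i!\,5^j$ on $[-1,1]$.

**Lemma 2 (Oscillating Curves).** Suppose $\sum_jj^r\|\beta_j\|_{C^r}\le1/2$ for an integer $r\ge s$. Let $\vartheta(x,\cdot)$ be the inverse of
$$\Theta(x,\vartheta)=\vartheta+\sum_{j\le N}\beta_j(x)\frac{\sin j\vartheta}{j}.$$
Define
$$\kappa(x,\theta)=M\cos\vartheta(x,\theta),\qquad k(x)=\kappa(x,\omega x_1),$$
and let $\nu_x$ be the law of $\kappa(x,\theta)$ for uniform $\theta$. Then the derivatives of $\kappa$ up to order $r$ are at most $C_{r,d}M$, and $\|k\|_{C^s}\le C_{s,d}M\omega^s$. For every polynomial $f$ of degree at most $N$,
$$\int f\,d\nu_x=\int B(x,\partial_u)f\,d\bar\nu .\tag{3}$$

*Proof.* We have $\partial_\vartheta\Theta\ge1/2$, and the derivatives of $\Theta-\vartheta$ up to order $r$ are at most $1/2$. Implicit differentiation gives the bounds.

The angle $\vartheta(x,\theta)$ has density $(1+\sum_j\beta_j(x)\cos j\vartheta)/2\pi$. Thus $\int T_j(u/M)\,d\nu_x=\beta_j(x)/2$ for $1\le j\le N$, while $\int T_j(u/M)\,d\bar\nu=0$. By (2), identity (3) holds on the basis $1,T_1(\cdot/M),\dots,T_N(\cdot/M)$. ∎

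**Lemma 3 (Hiding).** Let $f_\gamma(y,x\mid z)$ be real functions, smooth in $(y,x)$. Suppose each derivative, including that of order zero, is bounded in $L^1(dy\,dx\,d\mu)$ uniformly in small $\gamma$. Let $B_\gamma$ have degree at most $D$ in $t$, with $D\ge1$ fixed and $\|b_i\|_{C^r}=O(\gamma^{1/2})$ for all $r$. Suppose that, in $L^1(dy\,d\mu)$,
$$\int B_\gamma(x,\partial_y)f_\gamma\,dx=A_\gamma(y)+O(\gamma^J)$$
for a function $A_\gamma$ not depending on $z$. Then for small $\gamma$ there are $k\in\mathcal H$ and $\bar A_\gamma$ such that, in the same norm,
$$\int f_\gamma(y+k(x),x\mid z)\,dx=\bar A_\gamma(y)+O(\gamma^J).$$

*Proof.* Take $M=\gamma^{1/(4D)}$ and $\omega=M^{-1/(s+1)}$. Fix $N\ge\max(D,s,2)$ so large that $\omega^{-N}\le\gamma^J$. Each $b_iM^{-i}$ is $O(\gamma^{1/4})$ in $C^N$. Lemma 2 therefore applies with $r=N$, and $\|k\|_{C^s}\to0$.

Expand $F(x,\theta)=f_\gamma(y+\kappa(x,\theta),x\mid z)$ as $\sum_lF_l(x)e^{il\theta}$. For $l\ne0$, integrate by parts $N$ times:
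$$\Big|\int F_l(x)e^{il\omega x_1}dx\Big|\le|l\omega|^{-N}\frac1{2\pi}\iint|\partial_{x_1}^NF|\,d\theta\,dx .$$
The last integral is bounded in $L^1(dy\,d\mu)$, by the chain rule and translation invariance in $y$. Summing over $l$ gives
$$\int f_\gamma(y+k(x),x\mid z)\,dx=\iint f_\gamma(y+u,x\mid z)\,\nu_x(du)\,dx+O(\omega^{-N}).$$

Now expand $u\mapsto f_\gamma(y+u,x\mid z)$ to degree $N$. For $|u|\le M$ and $i\le D$, the $i$th derivative of the remainder has $L^1(dy)$ norm at most $M^{N+1-i}\int|\partial_y^{N+1}f_\gamma|\,dy$. Using (3) and $|b_i|\le M^i$, the double integral equals
$$\iint\big(B_\gamma(x,\partial_y)f_\gamma\big)(y+u,x\mid z)\,dx\,\bar\nu(du)+O(M^{N+1}).$$
Since $M^{N+1}\le\omega^{-N}$, we may take $\bar A_\gamma(y)=\int A_\gamma(y+u)\,\bar\nu(du)$. ∎

### A.2 Proof of Theorem 1

**Step 1: A family of scores.** Let $\mathcal S\subset L_0^2$ be the span of the following functions:

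1. bounded centered $b(Z)$;
2. $\psi(Y)-E\psi(Y)$, with $\psi\in C_c^\infty$;
3. $\psi(Y)\chi(X)1_A(Z)/p$, with $\psi,\chi\in C_c^\infty$, $\int\chi=0$, and $p$ bounded below on $\operatorname{supp}\psi\times\operatorname{supp}\chi\times A$;
4. $c(X)S_j$, with $c\in C_c^\infty$ and $j\ge1$.

Let $w\in L^2_0$ be orthogonal to $\mathcal S$. For fixed $\psi,\chi$, countably many admissible sets $A$ exhaust the instrument space. Type 3 therefore gives $\iint w\psi\chi\,dy\,dx=0$ for almost every $z$. Using a countable dense family of $\psi,\chi$, we see that $w$ does not depend on $x$. Types 1, 2 and 4 then give $w\in\mathcal W$. Hence the closure of $\mathcal S$ contains $\mathcal W^\perp$.

**Step 2: Each $G\in\mathcal S$ lies in $\mathcal T$.** Write $G=b+\dot p/p+\mathcal Lp/p$, where $\dot p/p$ collects types 2 and 3 and $\mathcal L=\sum_jc_j(x)\partial_y^j$. Both $\int p\,dx$ and $\int\dot p\,dx$ are free of $z$. Put
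$$f_\gamma=(1+\gamma\mathcal L)(p+\gamma\dot p),\qquad B_\gamma=1-\gamma\mathcal L+\gamma^2\mathcal L^2 .$$
Then $B_\gamma f_\gamma=(1+\gamma^3\mathcal L^3)(p+\gamma\dot p)$. So Lemma 3 applies with $J=3$ and gives a curve $k$.

The function $(1+\gamma b)f_\gamma$ integrates to one. It equals $p(1+\gamma G+\gamma^2e_\gamma)$, where $e_\gamma$ has an envelope with all moments. By Markov's inequality, its negative part has mass $O(\gamma^3)$. Let $\tilde P_\gamma$ be its normalized positive part. With $\gamma=n^{-1/2}$, this sequence has score $G$, by dominated convergence and $|\sqrt{(1+x)_+}-1|\le|x|$.

Under $\tilde P_\gamma$, the law of $(Y-k(X),Z)$ is within $O(\gamma^3)$ of $\bar A_\gamma\otimes(1+\gamma b)\mu$. Lemma 1(b) gives $Q_n\in\mathcal N$ with $H^2(\tilde P_\gamma,Q_n)=O(n^{-3/2})$. So $Q_n$ also has score $G$.

**Step 3: Part (a).** A diagonal argument shows that $\mathcal T$ is closed, so $\mathcal T\supseteq\mathcal W^\perp$. Two sequences with the same score satisfy $H(P_n,Q_n)=o(n^{-1/2})$, which gives undetectability.

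**Step 4: Part (b).** Let $Q_n\in\mathcal N$ have score $G$ and curves $h_n$. Along a subsequence, $h_n\to h$ pointwise by Arzelà–Ascoli, and $Y-h(X)\perp\!\!\!\perp Z$ under $P_0$. Then $E[h(X)\mid Z]$ is constant, so $h$ is constant. Subtracting it, we may assume $h_n\to0$ boundedly.

Fix $w\in\mathcal W$. By analyticity, $E[wr_u\mid X]$ does not depend on $u$. It is continuous in $u$ for almost every $x$, so $E_{P_0}w(Y-h_n(X),Z)=0$.

The ratios $r_u$ are locally uniformly bounded. Hence the $P_0$-law of $(Y-h_n(X),Z)$ is at most $C$ times that of $(Y,Z)$. Approximating $w$ by bounded functions continuous in $y$ gives $w(Y-h_n(X),Z)\to w(Y,Z)$ in $L^2$. The same holds with an independent copy of $Z$ in the second argument.

Put $R_i=Y_i-h_n(X_i)$ and $Z_{n+1}=Z_1$, and define
$$U_n=n^{-1/2}\sum_iw(R_i,Z_i),\qquad V_n=n^{-1/2}\sum_iw(R_i,Z_{i+1}).$$
Under $P_0$, all terms are centered and only cyclically adjacent terms are dependent. So replacing $R_i$ by $Y_i$ changes each statistic by $o_P(1)$. The central limit theorem for 1-dependent sequences applies. The limiting covariances with $n^{-1/2}\sum_iG_i$ are $E[wG]$ for $U_n$ and, by double centering, zero for $V_n$.

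By Le Cam's third lemma, these are the means of the limit laws under $Q_n$. But $U_n$ and $V_n$ have the same law under $Q_n$. Hence $E[wG]=0$. ∎

### A.3 Proof of Proposition 1

(i) Let $\pi$ be the density of $(Y,\delta)$, and $\rho$ that of $Y$. Each $\partial^\beta\pi/\pi$ is a polynomial in the Gaussian case and is bounded in the Student case. This gives Assumption 1. From the explicit densities, $u\mapsto r_u=\pi(Y-u,\delta)/\pi(Y,\delta)$ is real-analytic into $L^2(P_0)$.

For $w\in\mathcal W$ and $\xi\in\mathbb R^d$, define
$$w_\xi(y)=\int w(y,z)e^{i\xi\cdot g(z)}\mu(dz),\qquad \pi_\xi(y)=\int\pi(y,v)e^{i\xi\cdot v}dv .$$
The analytic function
$$u\mapsto E[wr_ue^{i\xi\cdot X}]=\int w_\xi(y)\pi_\xi(y-u)\,dy$$
has all derivatives zero at $u=0$, so it is constant. The Fourier transform of $\pi$ has no zeros, because $\pi$ is a shifted Gaussian scale mixture. In particular $\int\pi_\xi\ne0$. So for some constant $c_\xi$, the function $w_\xi-c_\xi\in L^2(\rho)$ annihilates all translates of $\pi_\xi$.

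In the Gaussian case, $\pi_\xi(y)$ is a nonzero multiple of $\rho(y)e^{iby}$ for a real $b$. Uniqueness of two-sided Laplace transforms gives $w_\xi=c_\xi$.

In the Student case, $\rho(y)\asymp(1+|y|)^{-2r}$ with $r>1/2$, and $\pi_\xi\in L^2(1/\rho)$ since $|\pi_\xi|\le\rho$. The Fourier transform maps $L^2(1/\rho)$ onto the Sobolev algebra $W^{r,2}(\mathbb R)$. It maps the closed span of the translates onto a closed ideal containing $\hat\pi_\xi$. As $\hat\pi_\xi$ has no zeros, its reciprocal is locally in $W^{r,2}$, so the ideal contains $C_c^\infty$. The translates therefore span a dense subspace, and again $w_\xi=c_\xi$.

Finally, $E[w\mid Z]=0$ gives $c_\xi=0$. Fourier uniqueness in $\xi$ and injectivity of $g$ give $w=0$.

(ii) Here $S_j$ is a Hermite polynomial in $Y$, and $E[wS_j\mid X]=E[E[wS_j\mid Z]\mid X]$. So $E[wS_j\mid Z]=0$ for all $j\ge1$, and for $j=0$ by centering. Hermite polynomials are complete, so $w=0$.

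The last assertion follows from Theorem 1(a). ∎

### A.4 Proof of Theorem 2

Let $p_\gamma(y,x\mid z)$ be the conditional density in (1). Put $\sigma^2=1+\lambda^2$, let $\rho$ be the $N(0,\sigma^2)$ density, and write $\mathcal Gc=c*\phi$. Completing the square gives
$$E[e^{-tY}c(X)\mid Z=z]=e^{\sigma^2t^2/2}\,e^{-t\gamma q(z)}\,(\mathcal Gc)(z-\lambda t).\tag{4}$$
The operator $\mathcal G$ is invertible on polynomials and on trigonometric polynomials. Set
$$B_\gamma(x,t)=\sum_{r<J}\frac{(\gamma t)^r}{r!}\,(\mathcal G^{-1}q^r)(x+\lambda t).\tag{5}$$
In both cases of the theorem, this is a polynomial in $t$.

Under the transform $f\mapsto\int e^{-ty}f(y)\,dy$, differentiation becomes multiplication by $t$. Comparing transforms by (4) gives
$$\int B_\gamma(x,\partial_y)p_\gamma\,dx=\sum_{r<J}\frac{(\gamma q(z))^r}{r!}\rho^{(r)}(y-\gamma q(z)).$$
By Taylor's theorem, this is $\rho(y)+O(\gamma^J)$ in $L^1(dy\,d\mu)$.

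In case (ii), the coefficients $b_i$ are $O(\gamma)$ in every $C^r$. In case (i), they are polynomials of some bounded degree $m\ge1$ with coefficients $O(\gamma)$. Multiply them by a smooth cutoff at scale $|x|\asymp\gamma^{-1/(2m)}$. Their $C^r$ norms become $O(\gamma^{1/2})$. The change in the last display is $O(\gamma^J)$, because $X$ and $\partial_y^ip_\gamma/p_\gamma$ have all moments, uniformly in $\gamma$.

Lemma 3 and Lemma 1(b) now give $Q_\gamma$. For $\gamma=n^{-a}$, take $J>1/a$. ∎

### A.5 Proof of Theorem 3

The difference $|\Delta(\mathbb P_n,h)-\Delta(P,h)|$ is at most the sum of the $L^2(\Lambda\otimes\Lambda)$ errors of three empirical characteristic functions. Each has mean square at most $1/n$. At the true curve of a null law, this gives $E\Delta(\mathbb P_n,h)^2\le9/n$. Markov's inequality gives the level.

The class $\mathcal H$ is compact for locally uniform convergence, so the infimum defining $\Delta(P)$ is attained. Hence $\Delta(P)=0$ only if $P\in\mathcal N$.

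Let $d=1$. Writing $h(x)=h(0)+\int_0^xh'$ and applying Minkowski's inequality gives
$$\Big(E\sup_{h\in\mathcal H}\Big|\frac1n\sum_ie_ih(X_i)\Big|^2\Big)^{1/2}\le\frac L{\sqrt n}\Big(1+\int_{\mathbb R}P(|X|\ge|v|)^{1/2}dv\Big)\le\frac C{\sqrt n}.$$
By symmetrization and contraction, each characteristic function error at $(t,u)$ has expected squared supremum over $h$ at most $C(1+t^2)/n$. This is $\Lambda$-integrable, so $E|\Delta(\mathbb P_n)-\Delta(P)|^2\le C/n$. Acceptance implies $\Delta(P)\le3/\sqrt{\alpha n}+|\Delta(\mathbb P_n)-\Delta(P)|$, and Markov's inequality finishes the proof. ∎

### A.6 Proof of Theorem 4(a)

Put $\ell=\log(1/\gamma)$ and fix a small $\epsilon\in(0,1/2)$. Take
$$\omega=\ell^{1/2+\epsilon},\qquad M=c\,\omega^{-s},\qquad N=\Big\lfloor\frac{(1-\epsilon)\ell}{\log(1/M)}\Big\rfloor,\qquad B(x,t)=1+\gamma t\sqrt e\cos(x+\lambda t).$$
Since $N\asymp\ell/\log\ell$, we have $C^N=\gamma^{-o(1)}$. By (2), each $\beta_j$ is a combination of $\cos x$ and $\sin x$ with coefficients at most $\gamma(C/M)^N\le\gamma^{\epsilon-o(1)}$. Lemma 2 applies with $r=s$, and $k\in\mathcal H$ for small $c$.

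Given $Z=z$, the residual has density $\rho_k(y\mid z)=\int p_\gamma(y+k(x),x\mid z)\,dx$. We compare it with
$$\tilde\rho(y\mid z)=\iint p_\gamma(y+u,x\mid z)\,\nu_x(du)\,dx,\qquad \bar\rho(y)=\int\rho(y+u)\,\bar\nu(du).$$

**Step 1: Oscillation error.** Expand in $\theta$ as in Lemma 3 and change variables to $\vartheta$. Then $\rho_k-\tilde\rho$ is the sum over $l\ne0$ of
$$\frac1{2\pi}\int_0^{2\pi}\!\!\int p_\gamma(y+M\cos\vartheta,x\mid z)\,e^{il(\omega x-\Theta(x,\vartheta))}\,\partial_\vartheta\Theta\,dx\,d\vartheta .$$
The integrand is entire in $x$ and has Gaussian decay in horizontal strips. Move the contour to $\operatorname{Im}x=\operatorname{sign}(l)\,\omega/\sigma^2$. This multiplies the modulus of $p_\gamma$ by $e^{\omega^2/(2\sigma^2)}$. On that line we still have $\sum_j|\beta_j|\le1/2$, because $\omega=o(\ell)$.

The $l$th term therefore has $L^1(dy)$ norm at most
$$2\exp\{\omega^2/(2\sigma^2)-|l|(\omega^2/\sigma^2-1/2)\}.$$
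Summing gives $H^2(\rho_k,\tilde\rho)\le Ce^{-\omega^2/(2\sigma^2)}=o(1/n)$, uniformly in $z$.

**Step 2: Moment error.** Let $m(x,t)$ and $\bar m(t)$ be the moment generating functions of $\nu_x$ and $\bar\nu$. Put $\mathcal E(x,t)=m(x,t)-\bar m(t)B(x,t)$. By (3), its Taylor coefficients vanish through order $N$.

For $j>N$, the coefficient of $t^j$ in $\mathcal E$ is a combination of $\cos x$ and $\sin x$ of size at most $\gamma C^j/j!$. This is clear for $\bar m(B-1)$. For $m-\bar m$, it follows from the bound $N\gamma(C/M)^NM^j/j!$.

By (4), $\int e^{-ty}(\tilde\rho-\bar\rho)\,dy=e^{\sigma^2t^2/2}\sum_jd_j(z)t^j$, where
$$\sum_jd_j(z)t^j=\bar m(t)\big[e^{-t\gamma\cos z}(1+t\gamma\cos z)-1\big]+e^{-t\gamma\cos z}\,(\mathcal G\mathcal E(\cdot,t))(z-\lambda t).$$
Hence $|d_j(z)|\le(\gamma^2+\gamma1_{\{j>N\}})C^j/j!$.

The derivatives $\rho^{(j)}$ are orthogonal in $L^2(1/\rho)$, with squared norms $j!/\sigma^{2j}$. So $\sum_jd_j\rho^{(j)}$ converges in that space, and it equals $\tilde\rho-\bar\rho$ by uniqueness of the transform. Symmetry of $\bar\nu$ gives $\bar\rho\ge e^{-M^2/(2\sigma^2)}\rho$. Therefore
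$$H^2(\tilde\rho,\bar\rho)\le C\int\frac{(\tilde\rho-\bar\rho)^2}{\rho}\le C\gamma^4+\frac{\gamma^2C^N}{N!}=C\gamma^4+\gamma^{\,2+\frac{2(1-\epsilon)}{s(1+2\epsilon)}+o(1)} .$$
Since $a>s/(2s+2)\ge1/4$, this is $o(1/n)$ for small $\epsilon$, uniformly in $z$. Lemma 1(a) completes the proof. ∎

### A.7 Proof of Theorem 4(b)

By Theorem 3, it suffices to show that $\Delta(P_\gamma)\ge\gamma^{1+1/s+o(1)}$. Fix $\epsilon\in(0,1/2)$. Suppose, along a sequence $\gamma\to0$, that some $h\in\mathcal H$ satisfies
$$\Delta(P_\gamma,h)\le D:=\gamma^{\,1+\epsilon+(1+2\epsilon)(1+\epsilon)^2/s}.\tag{6}$$
We derive a contradiction. Put $\ell=\log(1/\gamma)$ and $K=\ell^{1/2+\epsilon}$. Note that $e^{-cK^2}$ is smaller than every power of $\gamma$.

**Step 1: Conditional moments are nearly constant.** Define polynomials $\mathsf H_j$ by $e^{-ty-\sigma^2t^2/2}=\sum_j\mathsf H_j(y)t^j/j!$. Then $\mathsf H_j(y)=E(-y+i\sigma\delta)^j$, so $|\mathsf H_j(y)|\le(|y|+\sigma\sqrt j)^j$. Also $\mathsf H_j'=-j\mathsf H_{j-1}$.

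Fourier inversion and Cauchy–Schwarz give
$$|\operatorname{Cov}(\psi(R),\chi(Z))|\le C\Delta(P_\gamma,h)\|\psi\|_{W^{2,2}}\|\chi\|_{W^{2,2}} .$$
Apply this with $\chi=v/\mu$, and with $\psi$ equal to $\mathsf H_j$ cut off smoothly between $|y|=K$ and $|y|=2K$. Given $Z$, the residual is Gaussian plus a bounded variable. So for $j\le K^2$ the discarded part contributes at most $C\|v\|_1(CK)^je^{-cK^2}$. Writing $\|v\|_*=\|v/\mu\|_{W^{2,2}}+\|v\|_1$, we obtain
$$\Big|\int v(z)\big(E[\mathsf H_j(R)\mid Z=z]-E\,\mathsf H_j(R)\big)dz\Big|\le(CK)^{j+1}D\|v\|_*,\qquad j\le K^2.\tag{7}$$
This also holds after adding a bounded constant to $h$.

**Step 2: The curve is nearly constant.** Put $k=h+E[Y-h(X)]$, which is bounded in $C^s$. The case $j=1$ of (7) gives $|\int v\,\mathcal Gk|\le CK^2\gamma\|v\|_*$.

Fix $|x_0|\le K$ and $|\xi|\le\tau:=\sqrt\ell/2$, and take
$$v(z)=\sqrt2\,e^{\xi^2}e^{-(z-x_0)^2/2-2i\xi(z-x_0)} .$$
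Then $\mathcal Gv(x)=e^{-(x-x_0)^2/4-i\xi(x-x_0)}$, and $\|v\|_*\le C(1+\xi^2)e^{\xi^2+CK}\le\gamma^{-1/4-o(1)}$. Hence the Fourier transform of $f(x)=k(x)e^{-(x-x_0)^2/4}$ is at most $\gamma^{1/2}$ on $[-\tau,\tau]$.

Choose a Schwartz kernel whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Convolve $f$ with it at bandwidth $1/\tau$. The result is $O(\tau\gamma^{1/2})$, and it differs from $f$ by $O(\tau^{-s})$. Thus
$$|k(x)|\le M:=C\ell^{-s/2}\qquad\text{for }|x|\le K.\tag{8}$$

**Step 3: An identity between power series.** From now on $R=Y-k(X)$. Set
$$N=\Big\lceil\frac{(1+\epsilon)\ell}{\log(1/M)}\Big\rceil,\qquad N'=N+\lceil\epsilon N\rceil .$$
Write $F\prec A$ if $|F^{(j)}(0)|\le A\gamma^{-o(1)}$ uniformly for $j\le N'+1$. Since $C^{N'}=\gamma^{-o(1)}$, these bounds multiply under products.

By (4),
$$\Gamma(t,z):=e^{-\sigma^2t^2/2}E[e^{-tR}\mid Z=z]=e^{-t\gamma\cos z}(\mathcal Ge^{tk})(z-\lambda t).$$
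Let $\bar\Gamma(t)=E\,\Gamma(t,Z)$, $v_0=\phi$ and $v_1=i\phi'-\phi''$. For $r=0,1$, define
$$I_r(t)=\int e^{tk}\,\mathcal Gv_r\,dx,\qquad J_r(t)=\int e^{t\gamma\cos(z+\lambda t)}v_r(z)\,dz .$$
Then
$$I_r(t)-\bar\Gamma(t)J_r(t)=\int\big(\Gamma(t,z)-\bar\Gamma(t)\big)e^{t\gamma\cos z}v_r(z-\lambda t)\,dz .$$
Differentiate at zero by Leibniz's rule. Cramér's inequality gives $\|(\cos z)^m v_r^{(j)}\|_*\le C^{m+j+1}K^j$ for $m,j\le N'+1$. So (7) and (6) yield
$$I_r-\bar\Gamma J_r\prec DK^{N'}=\gamma^{1+\epsilon+o(1)}.\tag{9}$$

Boundedness of $k$ gives $I_r\prec1$. On the circle $|t|=\max(j,1)$, with $j\le N'+1$, the exponent in $J_r$ has modulus at most $\gamma^{1-o(1)}$. Cauchy's estimate therefore gives
$$J_0-1\prec\gamma,\qquad J_1-\gamma e^{-1/2}\,te^{i\lambda t}\prec\gamma^2 .$$
Eliminating $\bar\Gamma$ from (9) gives $I_1J_0-I_0J_1\prec\gamma^{1+\epsilon}$. This first implies $I_1\prec\gamma$, and then
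$$I_1-\gamma e^{-1/2}\,te^{i\lambda t}I_0\prec\gamma^{1+\epsilon}.\tag{10}$$

**Step 4: Contradiction.** For $N\le j\le N'+1$, inequality (8) gives
$$|I_1^{(j)}(0)|\le CM^j+C^je^{-cK^2}\le C\gamma^{1+\epsilon}.$$
Also $I_0(t)=Ee^{tk(V)}$ with $V\sim N(0,2)$. Put $W=1+k(V)/(i\lambda)$. The derivative of order $j+1$ in (10) gives
$$|EW^j|\le\gamma^{\epsilon-o(1)},\qquad N\le j\le N'.$$

The polynomial
$$S(w)=\sum_{j=N}^{N'}\binom{N'}jw^j(1-w)^{N'-j}$$
contains only these powers, and its coefficients are at most $4^{N'}$ in absolute value. Hence $ES(W)\to0$.

On the other hand, $1-S(w)$ is the corresponding sum over $j<N$. When $|V|\le K$, inequality (8) gives $|1-S(W)|\le4^{N'}(M/|\lambda|)^{\epsilon N}\to0$. The event $|V|>K$ contributes at most $C^{N'}e^{-cK^2}\to0$. Hence $ES(W)\to1$, a contradiction. Since $\epsilon$ was arbitrary, the claim follows. ∎
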